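# LIMITS AT INFINITY OF TWO MODIFIED PROXIMAL POINT ALGORITHMS IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Mann-type and Halpern-type proximal point algorithms select the same point at infinity when a convex function on a Hadamard space has no minimizer. Suppose that the coefficients satisfy the usual convergence conditions and a slow variation condition, and that both sequences converge to boundary points. We prove that the angle between the two limits is at most $\pi/4$, and that this value is attained in a proper Hadamard space. In the product of the hyperbolic plane and a line, the best bound is $\arcsin(1/3)$. Among symmetric Hadamard manifolds, the limits always coincide precisely in the Euclidean spaces and the spaces of rank one.

*2020 Mathematics Subject Classification.* 47J25, 53C23, 52A41, 90C25.

*Key words and phrases.* Boundary at infinity, convex function, Hadamard space, proximal point algorithm, regularization path, symmetric space.

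## 1. Introduction

The proximal point algorithm of Martinet [17] and Rockafellar [18] minimizes a convex function by iterating its resolvents. Bačák [2] carried it over to a Hadamard space $X$, where the resolvents of a proper lower semicontinuous convex function $f\colon X\to\,]-\infty,\infty]$ are given by
$$J_{\lambda f}x=\operatorname*{argmin}_{y\in X}\Big\{f(y)+\frac1{2\lambda}d(y,x)^2\Big\}.$$
Extending work of Kamimura and Takahashi [13] in Hilbert spaces, Kimura and Kohsaka [15] studied the Mann-type sequence
$$x_{n+1}=\alpha_nx_n\oplus(1-\alpha_n)J_{\lambda_nf}x_n\tag{1.1}$$
and the Halpern-type sequence
$$y_{n+1}=\beta_nv\oplus(1-\beta_n)J_{\mu_nf}y_n,\tag{1.2}$$
where $x_1,y_1,v\in X$, $\alpha_n\in[0,1[$, $\beta_n\in\,]0,1]$, and $\lambda_n,\mu_n>0$.

**Theorem 1.1** ([15, Theorems 4.2 and 5.4]). *Suppose that*
$$\sup_n\alpha_n<1,\quad\sum_{n=1}^\infty\lambda_n=\infty,\quad\lim_n\beta_n=0,\quad\sum_{n=1}^\infty\beta_n=\infty,\quad\inf_n\mu_n>0.\tag{1.3}$$
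*If $f$ has a minimizer, then $\{x_n\}$ is $\Delta$-convergent to a minimizer, and $\{y_n\}$ converges to the minimizer nearest to $v$.*

They also proved that, if there is no minimizer, then $\{J_{\lambda_nf}x_n\}$ is unbounded, and so is $\{J_{\mu_nf}y_n\}$ when $\mu_n\to\infty$. See [6] for versions of the two algorithms for monotone vector fields. In the absence of minimizers, the natural candidates for limits are the points of the boundary at infinity $\partial X$. *Do the two algorithms select the same boundary point?*

Two lines of earlier work suggest that they do. Using a theorem of Karlsson and Margulis [14], Caprace and Lytchak [5, Proposition 4.2] showed that the gradient curves of a Lipschitz convex function converge to a boundary point if its slope is bounded away from zero. Under the same slope condition, Hirai and Sakabe [10] showed that gradient flow and gradient descent for smooth convex functions on Hadamard manifolds converge to the unique minimizer of the recession function. Without the slope condition, a limit need not exist even in a Euclidean space [12]; see also [19]. There, however, Ji, Dudík, Schapire, and Telgarsky proved that descent and regularization agree.

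**Theorem 1.2** ([12, Theorem 4]). *Let $f\colon\mathbb R^d\to[0,\infty[$ be convex and differentiable with no minimizer. Let $w_{n+1}=w_n-\gamma\nabla f(w_n)$, where $0<\gamma\le1/(2f(w_0))$, and suppose that $f(w_{n+1})\le f(w_n)-\frac\gamma2\|\nabla f(w_n)\|^2$ for all $n$. If $w_n/\|w_n\|\to u$, then the minimizer $r(R)$ of $f$ on $\{\|w\|\le R\}$ satisfies $r(R)/R\to u$ as $R\to\infty$.*

We show that the answer to the question is nevertheless negative, and we determine how far apart the limits can be. Our upper bounds assume (1.3), the existence of both limits, and the slow variation condition
$$\frac{\lambda_n}{\lambda_1+\dots+\lambda_n}\to0\quad\text{and}\quad\frac{t_n}{t_{n+1}}=1+o(\beta_n),\quad\text{where }t_n=\frac{\mu_{n+1}}{\beta_n}.\tag{1.4}$$
For instance, one may take $\lambda_n=n^a$, $\mu_n=n^b$, and $\beta_n=n^{-c}$ with $a\ge-1$, $b\ge0$, and $0<c<1$. The endpoint $c=1$ does not satisfy (1.4). Under these assumptions we obtain the following.

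- The angle between the limits is at most $\pi/4$ (Theorem 4.1). Equality occurs in a proper Hadamard space (Theorem 5.4).
- In $\mathbb H^2\times\mathbb R$, where $\mathbb H^2$ is the hyperbolic plane, the angle is at most $\arcsin(1/3)$ (Theorem 4.4). Equality occurs here too (Theorem 5.2), although the limits coincide in each factor.
- In a symmetric Hadamard manifold, the limits always coincide if and only if the space is Euclidean or of rank one (Corollary 5.3).

The examples exist for all prescribed coefficients satisfying (1.3) alone. Their objective functions, which depend on the coefficients, are Lipschitz and bounded below, and the two sequences start at the same point.

## 2. Preliminaries

In what follows, $X$ is a Hadamard space with base point $v$, and $|x|=d(v,x)$. We write $\Gamma_0(X)$ for the class of proper lower semicontinuous convex functions on $X$, and $P_C$ for the metric projection onto a nonempty closed convex set $C$. The standard facts below can be found in [3, 4].

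For $\alpha\in[0,1]$ and $u\in C$, we have
$$d(\alpha x\oplus(1-\alpha)y,z)^2\le\alpha d(x,z)^2+(1-\alpha)d(y,z)^2-\alpha(1-\alpha)d(x,y)^2,\tag{2.1}$$
$$d(\alpha x\oplus(1-\alpha)y,\alpha x'\oplus(1-\alpha)y')\le\alpha d(x,x')+(1-\alpha)d(y,y'),\tag{2.2}$$
$$d(x,P_Cx)^2+d(P_Cx,u)^2\le d(x,u)^2.\tag{2.3}$$

Given $f\in\Gamma_0(X)$, put $J_\lambda=J_{\lambda f}$ and $f_\lambda(x)=f(J_\lambda x)+d(x,J_\lambda x)^2/(2\lambda)$. Each $J_\lambda$ is nonexpansive, and its fixed points are the minimizers of $f$. As functions of $\lambda$, the value $f_\lambda(x)$ is nonincreasing and $d(x,J_\lambda x)$ is nondecreasing. Moreover,
$$d(J_\lambda x,u)^2+2\lambda\big(f_\lambda(x)-f(u)\big)\le d(x,u)^2\tag{2.4}$$
whenever $f(u)<\infty$, and
$$J_\lambda x=J_\mu\Big(\frac\mu\lambda x\oplus\Big(1-\frac\mu\lambda\Big)J_\lambda x\Big)\qquad(0<\mu\le\lambda).\tag{2.5}$$
Bounded sequences have $\Delta$-convergent subsequences, and $f$ is $\Delta$-lower semicontinuous. Hence, if $f$ has no minimizer, then $f(u_n)\to\inf f$ implies $|u_n|\to\infty$.

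We identify $\partial X$ with the set of unit speed geodesic rays from $v$. A sequence $\{u_n\}$ *converges to* $\xi\in\partial X$ if $|u_n|\to\infty$ and, for each $t>0$, the point of $[v,u_n]$ at distance $t$ from $v$ tends to $\xi(t)$. In a Hilbert space, this amounts to $|u_n|\to\infty$ and norm convergence of $(u_n-v)/|u_n|$.

The comparison angle at $v$ and the angle between boundary points are defined by
$$\cos\tilde\angle(x,y)=\frac{|x|^2+|y|^2-d(x,y)^2}{2|x||y|},\qquad\angle(\xi,\eta)=\lim_{t\to\infty}\tilde\angle(\xi(t),\eta(t)).$$
Comparison angles do not increase when their arguments move towards $v$ along geodesics. Consequently,
$$u_n\to\xi,\quad u_n'\to\eta\quad\Longrightarrow\quad\angle(\xi,\eta)\le\liminf_n\tilde\angle(u_n,u_n').\tag{2.6}$$
We write $u_n\sim u_n'$ if $|u_n|\to\infty$ and $d(u_n,u_n')=o(|u_n|)$. In this case the same monotonicity shows that $u_n\to\xi$ if and only if $u_n'\to\xi$.

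**Lemma 2.1** ([1, Lemma 2.3]). *Let $s_n\ge0$, $\gamma_n\in[0,1]$, $\sum_n\gamma_n=\infty$, and $\limsup_n\delta_n\le0$. If $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\delta_n$ for all $n$, then $s_n\to0$.*

**Lemma 2.2.** *If $f,g\in\Gamma_0(X)$ are real valued and $f-g$ is $K$-Lipschitz, then $d(J_{\lambda f}x,J_{\lambda g}x)\le\lambda K$.*

*Proof.* Put $a=J_{\lambda f}x$ and $b=J_{\lambda g}x$. Apply (2.4) to $f$ with $u=b$ and to $g$ with $u=a$. Adding the results gives $d(a,b)^2\le\lambda\big((f-g)(b)-(f-g)(a)\big)\le\lambda Kd(a,b)$. □

## 3. Fundamental properties of the two sequences without minimizers

Throughout this section, $f\in\Gamma_0(X)$ has no minimizer, and (1.3) and (1.4) hold. We begin with elementary properties of the regularization path.

**Lemma 3.1.** *We have $|J_tv|\to\infty$ as $t\to\infty$, and*
$$d(J_sv,J_tv)\le|1-s/t|\,|J_tv|\qquad(s,t>0).\tag{3.1}$$
*For $R\ge|J_1v|$, the function $f$ has a unique minimizer $r(R)$ on $\{|x|\le R\}$. It satisfies $|r(R)|=R$, and $r(|J_tv|)=J_tv$ for $t\ge1$. If $L$ is a sublevel set of $f$ with $d(v,L)=R$, then $P_Lv=r(R)$. Finally,*
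$$d(r(R),r(R'))^2\le|R^2-R'^2|.\tag{3.2}$$

*Proof.* Since $f(J_tv)\le f(u)+|u|^2/(2t)$ for all $u$, we have $f(J_tv)\to\inf f$, and so $|J_tv|\to\infty$. For $s\le t$, inequality (3.1) follows from (2.5) and nonexpansiveness. It implies $|J_tv|\le(t/s)|J_sv|$, and hence also (3.1) with $s$ and $t$ interchanged.

In particular, $t\mapsto J_tv$ is continuous, so every $R\ge|J_1v|$ equals some $|J_tv|$. By the definition of the resolvent, $f(x)>f(J_tv)$ whenever $|x|\le R$ and $x\ne J_tv$. Thus $r(R)=J_tv$.

If $d(v,L)=R$, then $f(r(R))\le f(P_Lv)$. Hence $r(R)\in L$ and $r(R)=P_Lv$. For $R<R'$, the sublevel set $\{f\le f(r(R))\}$ contains $r(R')$ and has nearest point $r(R)$. Now (2.3) gives (3.2). □

The next argument follows the classical idea of comparing Halpern's iteration with an implicit path [9, 16]. Since the path is unbounded here, we estimate the relative error.

**Lemma 3.2.** *We have $y_{n+1}\sim J_{t_n}v$. For $\eta\in\partial X$, we have $y_n\to\eta$ if and only if $r(R)\to\eta$ as $R\to\infty$.*

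*Proof.* Put $z_n=J_{\mu_n}y_n$, $e_n=J_{t_n}v$, and $\tau_n=|1-t_n/t_{n+1}|$. By (1.3), $t_n\to\infty$, so $|e_n|\to\infty$. By (2.5),
$$e_n=J_{\mu_{n+1}}\big(\beta_nv\oplus(1-\beta_n)e_n\big).$$
Hence $d(z_{n+1},e_n)\le(1-\beta_n)d(z_n,e_n)$. By (3.1), $d(e_n,e_{n+1})\le\tau_n|e_{n+1}|$. Therefore $s_n=d(z_n,e_n)/|e_n|$ satisfies
$$s_{n+1}\le(1-\beta_n)(1+\tau_n)s_n+\tau_n\le(1-\beta_n/2)s_n+\tau_n$$
for large $n$. Since $\tau_n=o(\beta_n)$, Lemma 2.1 gives $s_n\to0$. As $\beta_n\to0$, we obtain $y_{n+1}\sim z_n\sim e_n$.

Finally, $|e_{n+1}|/|e_n|\to1$. For any $R_k\to\infty$ we can thus find $n_k\to\infty$ with $|e_{n_k}|/R_k\to1$. Then $r(R_k)\sim e_{n_k}$ by (3.2), and the equivalence follows. □

**Lemma 3.3.** *There are sublevel sets $L_1\supset L_2\supset\cdots$ of $f$ and points $w_n\in L_n$ such that $d(v,L_n)\to\infty$, $w_n\sim x_n\sim x_{n+1}$, and*
$$d(x_n,u)\le d(x_m,u)\qquad(m\le n,\ u\in L_n).\tag{3.3}$$

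*Proof.* The mapping $Tx=\alpha_kx\oplus(1-\alpha_k)J_{\lambda_k}x$ is nonexpansive and does not increase $f$. For any $\lambda>0$, taking $u=J_\lambda x_k$, we obtain
$$f_\lambda(x_{k+1})\le f(Tu)+\frac{d(Tu,Tx_k)^2}{2\lambda}\le f_\lambda(x_k).$$
Set
$$\Lambda_n=\max_{k\le n}\lambda_k,\quad\sigma_n=\sum_{k=1}^n(1-\alpha_k)\lambda_k,\quad c_n=f_{\Lambda_n}(x_n),\quad w_n=J_{\Lambda_n}x_n,$$
and $L_n=\{f\le c_n\}$. Then $w_n\in L_n$, $\sigma_n\to\infty$, and $\Lambda_n/\sigma_n\to0$.

For $k\le n$, we have $c_n\le c_k\le f_{\lambda_k}(x_k)$. Thus (2.1) and (2.4) give
$$d(x_{k+1},u)^2\le d(x_k,u)^2-2(1-\alpha_k)\lambda_k\big(c_n-f(u)\big)$$
whenever $f(u)<\infty$. This proves (3.3). Summation gives
$$2\sigma_n\big(c_n-f(u)\big)\le d(x_1,u)^2.$$
Hence $c_n\to\inf f$ and $d(v,L_n)\to\infty$. The choice $u=w_n$ yields
$$d(x_n,w_n)^2\le\frac{\Lambda_n}{\sigma_n}d(x_1,w_n)^2,$$
so $x_n\sim w_n$. Lastly, $d(x_n,x_{n+1})\le d(x_n,J_{\lambda_n}x_n)\le d(x_n,w_n)$. □

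## 4. Upper bounds for the angle between the limits

We keep the notation of Section 3.

**Theorem 4.1.** *Let $X$ be a Hadamard space and let $f\in\Gamma_0(X)$ have no minimizer. Assume (1.3) and (1.4). If the sequences (1.1) and (1.2) converge to $\xi\in\partial X$ and $\eta\in\partial X$, respectively, then $\angle(\xi,\eta)\le\pi/4$.*

*Proof.* For large $n$, put $\ell_n=d(v,L_n)$, $R_n=|w_n|$, and $d_n=d(w_n,r(\ell_n))$. By Lemmas 3.1–3.3, we have $w_n\to\xi$ and $P_{L_n}v=r(\ell_n)\to\eta$. By (2.3), $d_n^2\le R_n^2-\ell_n^2$. By (3.3),
$$d_n\le d(w_n,x_n)+d(x_1,r(\ell_n))\le\ell_n+o(R_n).$$
Thus $R_n^2+\ell_n^2-d_n^2$ is at least $2\ell_n^2$, and it is also at least $(1-o(1))R_n^2$. Taking the geometric mean of these bounds, we get
$$\cos\tilde\angle(w_n,r(\ell_n))\ge\frac1{\sqrt2}-o(1).$$
The conclusion follows from (2.6). □

In the linear case, the proof of Theorem 1.2 in [12] adapts to our sequences.

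**Proposition 4.2.** *If $X$ in Theorem 4.1 is a Hilbert space, then $\xi=\eta$.*

*Proof.* Take $v=0$, and regard $\xi$ and $\eta$ as unit vectors. Fix $\delta\in\,]0,1[$, and let $m\le n$ be the least index with $|x_m|\ge(1-\delta)|x_n|$. As $n\to\infty$, Lemma 3.3 gives $m\to\infty$ and $|x_m|/|x_n|\to1-\delta$. Apply (3.3) to $u=r(|w_n|)\in L_n$ and divide by $|x_n|$. In the limit, $\|\xi-\eta\|\le\|(1-\delta)\xi-\eta\|$, that is, $\langle\xi,\eta\rangle\ge1-\delta/2$. Now let $\delta\downarrow0$. □

**Remark 4.3.** Condition (1.4) cannot simply be omitted here. By [12], there is a convex function on a Euclidean space whose regularization path has two different cluster directions. Take $v=0$, $\alpha_n=0$, and $\beta_n=1/n$. Since $\|J_\lambda x-J_\lambda v\|\le\|x\|$, we can choose rapidly increasing $\lambda_n$ and $\mu_n$ inductively so that $\{x_n\}$ converges in the first direction and $\{y_n\}$ in the second.

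For a product with a hyperbolic factor, the best bound lies strictly between the two bounds above.

**Theorem 4.4.** *If $X$ in Theorem 4.1 is $Y\times\mathbb R$, where $Y$ is a Gromov hyperbolic Hadamard space, then $\angle(\xi,\eta)\le\arcsin(1/3)$.*

*Proof.* Suppose that $\theta=\angle(\xi,\eta)>0$. Since $\theta\le\pi/4$, it suffices to show that $\tan\theta\le1/\sqrt8$.

*Step 1: passage to an asymptotic cone.* Fix a nonprincipal ultrafilter and take the ultralimit of the pointed spaces $(X,d/N,v)$. It is the Hadamard space $T\times\mathbb R$, where $T$ is a real tree; see [8]. We denote its base point by $v=(o,0)$. Ultralimits of convex sets are closed and convex.

For $R>0$, let $n(N,R)$ be the least $n$ with $|x_n|\ge NR$. Let $\hat x(R)$, $\hat L(R)$, and $\hat r(R)$ be the ultralimits of $x_{n(N,R)}$, $L_{n(N,R)}$, and $r(NR)$. Put $\hat r(0)=v$ and $\ell(R)=d(v,\hat L(R))$. Section 3 and (2.6) give the following.

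(a) The set $\hat L(R)$ contains $\hat x(R')$ for all $R'\ge R$. Its point nearest to $v$ is $\hat r(\ell(R))$.

(b) For $u\in\hat L(R)$, the function $d(\hat x(\cdot),u)$ is nonincreasing on $]0,R]$.

(c) For $u\in[v,\hat x(R)]\setminus\{v\}$ and $R'>0$, we have $\tilde\angle(u,\hat r(R'))\ge\theta$.

By (a), (c), and (2.3), $\ell(R)\le R\cos\theta$.

The convergence to $\xi$ and $\eta$ provides unit vectors $(p,q)$ and $(a,b)$, with $p,a\ge0$, such that
$$\hat x(R)=(x_T(R),qR),\quad d(o,x_T(R))=pR,$$
$$\hat r(R)=(r_T(R),bR),\quad d(o,r_T(R))=aR.$$
After a reflection, we may assume $q\ge0$. The path $r_T$ is continuous by (3.2), and it is injective if $a>0$. Its image $\Gamma$ is therefore a ray if $a>0$, and $\{o\}$ otherwise. Let $s(R)$ be the length of $[o,x_T(R)]\cap\Gamma$.

*Step 2: $s$ is strictly increasing.* Fix $R$, write $\ell=\ell(R)$ and $w=\hat r(\ell)$, and let $R\cos\theta\le R_1<R_2\le R$. Let $u$ be the point of $[v,\hat x(R_2)]$ at distance $R_1$ from $v$. It is the projection of $\hat x(R_2)$ onto a ball containing $w$. By (2.3) and (b),
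$$d(u,w)<d(\hat x(R_2),w)\le d(\hat x(R_1),w).$$
The points $u$ and $\hat x(R_1)$ have the same real coordinate. The distances of their tree coordinates from $r_T(\ell)$ are, respectively,
$$pR_1+a\ell-2\min\{pR_1,s(R_2),a\ell\}\quad\text{and}\quad pR_1+a\ell-2\min\{s(R_1),a\ell\}.$$
Hence $s(R_1)<\min\{pR_1,s(R_2),a\ell\}$. It follows that $p,a>0$, that $s$ is strictly increasing, and that $0<s(R)<pR$ for every $R>0$. It also follows that
$$s(R)\le a\ell(R)\quad\text{at every continuity point of }s.\tag{4.1}$$

Put $\kappa=q/p$ and $\nu=b/a$. Since $s(R)>0$, the segment $[v,\hat x(R)]$ starts in the flat half-plane $\Gamma\times\mathbb R$. Thus (c) gives
$$\theta\le|\arctan\kappa-\arctan\nu|.\tag{4.2}$$

*Step 3: $0\le\nu\le2\kappa$.* For $R<R'$, the segments from $o$ to $x_T(R)$ and to $x_T(R')$ separate at distance $s(R)$ from $o$. Hence
$$d(\hat x(R),\hat x(R'))^2=\big(pR+pR'-2s(R)\big)^2+q^2(R'-R)^2.$$
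By (b), this is nonincreasing in $R$. Differentiate at a point where $s'(R)$ exists, and then let $R'\downarrow R$. Since $s(R)<pR$, we obtain $s'(R)\ge p/2$. As $s$ is increasing, $s(R)\ge pR/2$ for all $R$.

Identify $\Gamma\times\mathbb R$ with $[0,\infty[\,\times\mathbb R$. The segment $[\hat x(R),\hat x(R')]$ lies in $\hat L(R)$ and contains a point $(s(R),h)$ with $qR\le h\le qR'$. Letting $R'\downarrow R$, we get $(s(R),qR)\in\hat L(R)$. The nearest point of this set is $\ell(R)(a,b)$. At a continuity point of $s$, (2.3) and (4.1) therefore give
$$as(R)+bqR\ge\ell(R)\ge s(R)/a.$$
Thus $abqR\ge b^2s(R)\ge b^2pR/2$. This says that $2\kappa\nu\ge\nu^2$, and so $0\le\nu\le2\kappa$.

If $\nu\ge\kappa$, then (4.2) yields $\tan\theta\le\kappa/(1+2\kappa^2)\le1/\sqrt8$, as required.

*Step 4: the case $0\le\nu<\kappa$.* Let $\varepsilon>0$. There is a differentiability point $R$ with
$$s'(R)\le(1+\varepsilon)s(R)/R.$$
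Indeed, otherwise integration of the derivative of the increasing function $\log s$ would give $s(R)\ge s(1)R^{1+\varepsilon}$ for $R\ge1$, contradicting $s(R)<pR$. At this point $R$, put
$$\sigma=\frac{s(R)}{pR},\quad\ell=\ell(R),\quad H=pR+a\ell-2s(R)>0,\quad M=qR-b\ell.$$
By (4.1) and (b), the function
$$R_1\mapsto d(\hat x(R_1),\hat r(\ell))^2=\big(pR_1+a\ell-2s(R_1)\big)^2+(qR_1-b\ell)^2$$
is nonincreasing on $]0,R]$. Its left derivative at $R$ gives
$$\kappa M/H\le2s'(R)/p-1\le2\sigma-1+2\varepsilon.\tag{4.3}$$

Suppose that $s(R)<a\ell$. Then the segment from $\hat r(\ell)$ to $\hat x(R)$ starts in the half-plane, in the direction $(-H,M)$. By (a), $bM\ge aH$. Hence $\nu>0$, and (4.3) gives $\kappa/\nu\le1+2\varepsilon$. This is impossible for small $\varepsilon$.

For small $\varepsilon$ we therefore have $s(R)=a\ell$. Then $H=pR(1-\sigma)$ and $M=pR(\kappa-\nu\sigma)\ge pR(\kappa-\nu)$. By (4.3),
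$$(\kappa-\nu)^2\le\kappa(\kappa-\nu)\le(1-\sigma)(2\sigma-1)+2\varepsilon\le\frac18+2\varepsilon.$$
Letting $\varepsilon\downarrow0$ and using (4.2), we conclude that $\tan\theta\le\kappa-\nu\le1/\sqrt8$. □

## 5. Convex functions with two different limits

In this section, only (1.3) is assumed unless stated otherwise. Proximal steps are known to be projections onto sublevel sets; see [7]. The next lemma goes in the opposite direction. Given nested convex sets, it produces one function for which (1.1) follows the successive projections onto the sets, while (1.2) follows the direct projections of $v$.

**Lemma 5.1.** *Assume (1.3). Let $X=C_0\supset C_1\supset\cdots$ be nonempty closed convex sets, and put*
$$u_0=v,\quad u_j=P_{C_j}u_{j-1},\quad v_j=P_{C_j}v,\quad\rho_j=|v_j|.$$
*Suppose that $u_j\to\xi\in\partial X$, $v_j\to\eta\in\partial X$, $\rho_{j-1}/\rho_j\to1$, and $\sup_jd(u_{j-1},u_j)<\infty$. Then there is a nonnegative Lipschitz convex function without minimizers for which the sequences (1.1) and (1.2), with $x_1=y_1=v$, converge to $\xi$ and $\eta$, respectively.*

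*Proof.* We shall choose $\varepsilon_j>0$ and integers $1=n_0<n_1<\cdots$, and set
$$g_j=\sum_{i=1}^j\varepsilon_id(\cdot,C_i),\qquad f=\sum_{i=1}^\infty\varepsilon_id(\cdot,C_i).$$
For $n\ge n_{j-1}$, let $x_n^j$ and $y_n^j$ be generated by (1.1) and (1.2) for $g_j$, starting at time $n_{j-1}$ from $u_{j-1}$ and $v_{j-1}$, respectively. Note that $\operatorname{argmin}g_j=C_j$.

*The limits of the auxiliary sequences.* The resolvent of $\lambda\varepsilon_jd(\cdot,C_j)$ moves a point $x\in[u_{j-1},u_j]$ towards $u_j$ by the distance $\min\{\lambda\varepsilon_j,d(x,u_j)\}$. We have $g_j\ge\varepsilon_jd(\cdot,C_j)$, with equality on $C_{j-1}$, which contains the segment. Hence $J_{\lambda g_j}x$ is the same point, and $x_n^j$ stays on the segment. This compact segment meets $C_j$ only at $u_j$. Theorem 1.1 now gives
$$x_n^j\to u_j\quad\text{and}\quad y_n^j\to v_j\qquad(n\to\infty).$$

*A uniform bound for $y_n^j$.* We shall arrange that
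$$d(y_n^j,v_j)^2\le\rho_j^2-\rho_{j-1}^2+1\qquad(n\ge n_{j-1}).\tag{5.1}$$
By (2.3), $d(v_{j-1},v_j)^2\le\rho_j^2-\rho_{j-1}^2$. The closed ball of radius $\rho_j$ about $v_j$ thus contains $v$ and $v_{j-1}$. By induction, it contains every $y_n^j$ and every $z_n=J_{\mu_ng_j}y_n^j$. This already proves (5.1) for $j=1$.

For $j\ge2$, put $\mu=\inf_n\mu_n$ and $\tau=\min\{\mu\varepsilon_{j-1}/2,\,1/(2\rho_j+1)\}$. We require that
$$4\beta_n\rho_j\le\tau\quad(n\ge n_{j-1}),\qquad4\varepsilon_j\rho_j\le\tau\varepsilon_{j-1}.\tag{5.2}$$
Suppose that $d(y_n^j,C_{j-1})\le\tau$, as is the case for $n=n_{j-1}$. The point $u=P_{C_{j-1}}y_n^j$ satisfies $d(u,v_j)\le\rho_j$, so
$$\varepsilon_{j-1}d(z_n,C_{j-1})\le g_j(z_n)\le g_j(u)+\frac{\tau^2}{2\mu}\le\varepsilon_j\rho_j+\frac{\tau^2}{2\mu}\le\frac{\tau\varepsilon_{j-1}}2.$$
Also $d(y_{n+1}^j,z_n)=\beta_n|z_n|\le\tau/2$. By induction, $d(y_n^j,C_{j-1})\le\tau$ for all $n\ge n_{j-1}$. In particular,
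$$(1-\beta_n)|z_n|^2\ge|y_{n+1}^j|^2\ge\rho_{j-1}^2-2\tau\rho_{j-1}\ge\rho_{j-1}^2-1.$$
On the other hand, (2.1) gives
$$d(y_{n+1}^j,v_j)^2\le(1-\beta_n)d(y_n^j,v_j)^2+\beta_n\big(\rho_j^2-(1-\beta_n)|z_n|^2\big).$$
Another induction proves (5.1).

*The choice of constants.* Start with $\varepsilon_1=1$. Given $\varepsilon_1,\dots,\varepsilon_j$ and $n_{j-1}$, choose $n_j>n_{j-1}$ so large that the first condition in (5.2) holds for $j+1$ and
$$d(x_{n_j}^j,u_j)\le2^{-j},\qquad d(y_{n_j}^j,v_j)\le2^{-j}.$$
Then choose $\varepsilon_{j+1}\le\varepsilon_j/2$ so small that the second condition in (5.2) holds for $j+1$ and
$$\varepsilon_{j+1}\rho_{j+1}\le2^{-j},\qquad2\varepsilon_{j+1}\sum_{n<n_j}(\lambda_n+\mu_n)\le2^{-j}.$$
The function $f$ is finite, convex, and Lipschitz. It is positive everywhere because $\rho_j\to\infty$, whereas $f(v_j)\le\sum_{i>j}\varepsilon_i\rho_i\to0$. Thus it has no minimizer.

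*Comparison with the true sequences.* The function $f-g_j$ is $2\varepsilon_{j+1}$-Lipschitz. For $n_{j-1}\le n\le n_j$, Lemma 2.2, (2.2), and nonexpansiveness give
$$d(x_n,x_n^j)\le d(x_{n_{j-1}},u_{j-1})+2^{-j}.$$
Hence $d(x_{n_j},u_j)\le d(x_{n_{j-1}},u_{j-1})+2^{1-j}$. Summing, we find that $d(x_n,x_n^j)\le2$ in this range of $n$. In the same way, $d(y_n,y_n^j)\le2$. Therefore
$$d(x_n,u_j)\le2+d(u_{j-1},u_j),\qquad d(y_n,v_j)\le2+\sqrt{\rho_j^2-\rho_{j-1}^2+1}=o(\rho_j).$$
It follows that $x_n\to\xi$ and $y_n\to\eta$. □

We first show that Theorem 4.4 is sharp. In this example the successive projections move almost along a horocycle. In the hyperbolic factor, they end up about twice as far from the base point as the direct projections.

**Theorem 5.2.** *Assume (1.3), and let $X=\mathbb H^2\times\mathbb R$ and $x_1=y_1=v$. There is a nonnegative Lipschitz convex function without minimizers for which (1.1) and (1.2) converge to boundary points at angle $\arcsin(1/3)$.*

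*Proof.* Use the upper half-plane model, in which
$$\cosh d\big((s,t),(s',t')\big)=\frac{(s-s')^2+t^2+t'^2}{2tt'}.$$
By homogeneity, we may take $v=((0,1),0)$. For $j\ge1$, put
$$s_j=\sum_{i=1}^j\frac1i,\qquad h_j=\operatorname{arsinh}s_j,\qquad C_j=\{(s,t):s\ge s_j\}\times[\sqrt2h_j,\infty[.$$
These sets are closed, convex, and nested. For $s<s_j$, the projection of $(s,t)$ onto $\{s\ge s_j\}$ is $\big(s_j,\sqrt{t^2+(s_j-s)^2}\big)$. Thus
$$v_j=\Big(\big(s_j,\sqrt{1+s_j^2}\big),\sqrt2h_j\Big),\qquad u_j=\big((s_j,\tau_j),\sqrt2h_j\big),$$
where $\tau_j^2=1+\sum_{i\le j}i^{-2}\in[1,3]$.

The first components of both sequences converge to the ideal point $\infty$. Their distances from $(0,1)$ are $h_j$ for $v_j$ and $2h_j+O(1)$ for $u_j$. Hence $v_j$ and $u_j$ converge to the rays of slopes $\sqrt2$ and $1/\sqrt2$ in the flat half-plane $\{(0,t):t\ge1\}\times\mathbb R$. The angle between these rays has tangent $1/\sqrt8$.

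Since $\rho_j=\sqrt3h_j$ and $d(u_{j-1},u_j)\to0$, Lemma 5.1 applies. □

**Corollary 5.3.** *Let $X$ be a Hadamard manifold which is a Riemannian symmetric space, and assume (1.3) and (1.4). The following are equivalent.*

(i) *For every $f\in\Gamma_0(X)$ without minimizers and all $x_1,y_1,v\in X$, the limits of (1.1) and (1.2) in $\partial X$ coincide whenever both exist.*

(ii) *The space $X$ is Euclidean or has rank one.*

*Proof.* Proposition 4.2 covers Euclidean spaces. In rank one, distinct boundary points are at angle $\pi$, so Theorem 4.1 implies (i).

In every other case, choose a restricted root on the tangent space of a maximal flat. A corresponding $\mathfrak{sl}_2$-triple determines a totally geodesic hyperbolic plane. The triple commutes with the kernel of the root, which is nonzero because the rank is at least two. Thus $X$ contains a closed convex copy of a rescaling of $\mathbb H^2\times\mathbb R$. Apply Lemma 5.1 in $X$ to the sets of Theorem 5.2 inside this copy. □

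In particular, the limits can differ on the positive definite matrices of any size at least two, with the affine invariant metric.

We finally show that Theorem 4.1 is sharp. As in Hundal's example [11], we use many small projections to turn a vector with almost no loss of length. The space is built so that the vector gains length before each turn, while the directions seen from $v$ still converge.

**Theorem 5.4.** *There are a proper Hadamard space $Z$ and a point $v\in Z$ with the following property. For all coefficients satisfying (1.3), there is a nonnegative Lipschitz convex function on $Z$ without minimizers for which (1.1) and (1.2), with $x_1=y_1=v$, converge to boundary points at angle $\pi/4$.*

*Proof. Step 1: the space.* Let $Z$ be the set of points $(h,k,q_0,q_1,\dots)\in\ell^2$ with nonnegative coordinates such that, for every $j\ge0$,
$$q_j>0\quad\Longrightarrow\quad h\le j\ \text{ and }\ k\ge\sqrt j.$$
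Give $Z$ the length metric $d$ induced by the norm. It is finite, since every point is joined by a segment in $Z$ to the quadrant $Q=\{q_j=0\text{ for all }j\}$. Let $v=0$.

Call a subset a *retract* if it is the image of an idempotent self-map of $Z$ which is nonexpansive for the norm. Such a map does not increase lengths. Hence the length metric of a retract is the restriction of $d$, and a retract contained in a Hadamard subspace is closed and convex in that subspace. Lowering $h$, raising $k$, and setting some of the $q_j$ to zero all preserve $Z$.

Put $Z_{-1}=Q$, and for $j\ge0$ put
$$Z_j=\{x\in Z:q_i=0\text{ for }i>j\},\qquad Y_j=\{x\in Z_{j-1}:h\le j,\ k\ge\sqrt j\}.$$
The sets $Z_j$, $Y_j$, and $Y_j\times[0,\infty[$, with last coordinate $q_j$, are retracts. Thus $Z_j$ is the metric gluing of $Z_{j-1}$ and $Y_j\times[0,\infty[$ along $Y_j$.

By Reshetnyak's theorem, gluing two CAT(0) spaces along a complete convex subset gives a CAT(0) space [4, Theorem II.11.1]. By induction, every $Z_j$ is a proper Hadamard space. Each bounded subset of $Z$ lies in some $Z_j$, since $k$ is bounded on it. So $Z$ is a proper Hadamard space as well.

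*Step 2: the convex sets.* Put
$$D_j=\{h\ge j,\ k\ge\sqrt j\}\quad(j\ge0),\qquad E_j=\{h\ge j-1,\ k\ge\sqrt j\}\quad(j\ge1).$$
Then $D_0=Z$ and $D_{j-1}\supset E_j\supset D_j$. To retract onto $D_j$, replace $h$ by $\max\{h,j\}$, replace $k$ by $\max\{k,\sqrt j\}$, and set $q_i=0$ for $i<j$. The set $E_j$ is a retract in the same way. Hence these sets are closed and convex.

On $E_j$, we have $q_i=0$ for $i<j-1$, and $q_{j-1}>0$ only if $h=j-1$. Define on $E_j$
$$b=q_{j-1}+\max\{j-h,0\},\qquad\Phi=(b,q_j).$$
The pair $(h,q_{j-1})$ moves on a union of two half-lines with a common endpoint, and $b$ is a 1-Lipschitz function of arc length on this union. Thus $\Phi\colon E_j\to[0,\infty[^2$ does not increase lengths, and so is nonexpansive. Its restriction to
$$T_j=\{x\in E_j:h\le j,\ k=\sqrt j\}$$
is a bijection onto $[0,\infty[^2$ whose inverse preserves lengths. This restriction is therefore an isometry.

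The function $b$ vanishes on $D_j$. From any other point of $E_j$, one reaches $D_j$ by a path of length $b$: first lower $q_{j-1}$ to zero, and then raise $h$ to $j$. Hence $b=d(\cdot,D_j)$ on $E_j$, and $b$ is convex.

For $0\le\varphi\le\pi/2$, put
$$K_j(\varphi)=\{x\in E_j:b\cos\varphi\le q_j\sin\varphi\}.$$
These closed sets increase from $K_j(0)=D_j$ to $K_j(\pi/2)=E_j$. We claim that they are convex. The retract $M_j=E_j\cap\{h\le j\}$ is a metric product with the $q_j$ half-line as a factor. So $q_j$ is affine along its geodesics, and $K_j(\varphi)\cap M_j$ is convex. The set $K_j(\varphi)$ is the union of this convex set and $D_j$. A geodesic from one to the other contains a point with $h=j$, and that point belongs to both. This proves the claim.

Since $\Phi$ is nonexpansive and is an isometry on $T_j$, the projection of $x\in T_j$ onto $K_j(\varphi)$ lies in $T_j$. It corresponds to the Euclidean projection of $\Phi(x)$ onto the sector $\{b\cos\varphi\le q_j\sin\varphi\}$.

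*Step 3: the successive projections.* Let $C_0=Z$. For $j=1,2,\dots$ in turn, append to the list $C_0,C_1,\dots$ the sets
$$K_j\Big(\frac\pi2\Big(1-\frac i{N_j}\Big)\Big)\qquad(i=0,\dots,N_j),$$
where $N_j$ is chosen below. We call this part of the list stage $j$.

Suppose that stage $j$ starts from the point with $h=j-1$, $k=\sqrt{j-1}$, $q_{j-1}=a_{j-1}$, and all other coordinates zero. This holds for $j=1$ with $a_0=0$. The projection onto $E_j$ only raises $k$ to $\sqrt j$. It gives the point of $T_j$ with $\Phi=(a_{j-1}+1,0)$.

Each further projection turns $\Phi$ through the angle $\pi/(2N_j)$ and multiplies its norm by $\cos(\pi/(2N_j))$. The stage ends at the point with $h=j$, $k=\sqrt j$,
$$q_j=a_j:=(a_{j-1}+1)\cos^{N_j}\frac\pi{2N_j},$$
and all other coordinates zero. Choose $N_j$ so large that each of these steps has length at most one and $a_j\ge a_{j-1}+1-2^{-j}$. Then $j-1\le a_j\le j$. Every successive projection $u$ in stage $j$ therefore satisfies
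$$j-1\le h\le j,\qquad k=\sqrt j,\qquad\sqrt{q_{j-1}^2+q_j^2}=j+O(1),$$
and its other coordinates vanish.

Lower the coordinate $h$ of $u$ to $j-1$, obtaining a point $u'$ with $d(u,u')\le1$. Both $v$ and $u'$ lie in the retract
$$W_j=\{h\le j-1,\ q_i=0\text{ for }i<j-1\}.$$
This is the metric product of $[0,j-1]$ and $V_j=W_j\cap\{h=0\}$.

All points of $V_j$ with $k<\sqrt{j-1}$ lie on the $k$-axis. Thus the geodesic from $v$ to the $V_j$-component of $u'$ follows that axis for a length of at least $\sqrt{j-1}$. Its total length $S$ satisfies
$$\sqrt{q_{j-1}^2+q_j^2}\le S\le\sqrt j+\sqrt{q_{j-1}^2+q_j^2},$$
so $S/j\to1$. Consequently, $[v,u']$ begins with a segment in $Q$ of length at least $\sqrt{j-1}$, in the direction $(j-1,S)$. The successive projections therefore converge to the diagonal ray $\xi$ of $Q$.

*Step 4: the direct projections.* We have $P_{D_j}v=(j,\sqrt j,0,0,\dots)$. These points converge to the ray $\eta$ along the $h$-axis. If $C$ is a set of stage $j$, then $D_{j-1}\supset C\supset D_j$. Hence $j^2-j\le d(v,C)^2\le j^2+j$, and (2.3) gives
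$$d(P_Cv,P_{D_{j-1}}v)^2\le2j.$$
So all the direct projections converge to $\eta$, and the ratios of their consecutive distances from $v$ tend to one.

Since $Q$ is flat and convex, $\angle(\xi,\eta)=\pi/4$. Lemma 5.1 completes the proof. □

**Remark 5.5.** For coefficients that also satisfy (1.4), Lemma 3.2 shows that the regularization path converges to $\eta$ in both examples. Taking $\alpha_n=0$ and $\lambda_n=1$, we see that the proximal analogue of Theorem 1.2 fails in $\mathbb H^2\times\mathbb R$, even for the unmodified algorithm.

For a general nonflat symmetric Hadamard manifold of rank at least two, our results place the best bound between $\arcsin(1/3)$ and $\pi/4$. We have not determined its exact value for each such space.

## References

[1] K. Aoyama, Y. Kimura, W. Takahashi and M. Toyoda, *Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space*, Nonlinear Anal. **67** (2007), 2350–2360.

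[2] M. Bačák, *The proximal point algorithm in metric spaces*, Israel J. Math. **194** (2013), 689–701.

[3] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, Berlin, 2014.

[4] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-positive Curvature*, Springer-Verlag, Berlin, 1999.

[5] P.-E. Caprace and A. Lytchak, *At infinity of finite-dimensional CAT(0) spaces*, Math. Ann. **346** (2010), 1–21.

[6] P. Chaipunya and F. Kohsaka, *The proximal point method and its two variants for monotone vector fields in Hadamard spaces*, arXiv:2605.01354.

[7] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, *Rectifiability of self-contracted curves in the Euclidean space and applications*, J. Geom. Anal. **25** (2015), 1211–1239.

[8] C. Druţu and M. Kapovich, *Geometric Group Theory*, Amer. Math. Soc., Providence, RI, 2018.

[9] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

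[10] H. Hirai and K. Sakabe, *Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems*, Proc. 65th IEEE Symposium on Foundations of Computer Science, 2024, 2387–2402; arXiv:2404.09746.

[11] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[12] Z. Ji, M. Dudík, R. E. Schapire and M. Telgarsky, *Gradient descent follows the regularization path for general losses*, Proc. Conference on Learning Theory, 2020; arXiv:2006.11226.

[13] S. Kamimura and W. Takahashi, *Approximating solutions of maximal monotone operators in Hilbert spaces*, J. Approx. Theory **106** (2000), 226–240.

[14] A. Karlsson and G. A. Margulis, *A multiplicative ergodic theorem and nonpositively curved spaces*, Comm. Math. Phys. **208** (1999), 107–123.

[15] Y. Kimura and F. Kohsaka, *Two modified proximal point algorithms for convex functions in Hadamard spaces*, Linear Nonlinear Anal. **2** (2016), 69–86.

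[16] P.-L. Lions, *Approximation de points fixes de contractions*, C. R. Acad. Sci. Paris Sér. A-B **284** (1977), A1357–A1359.

[17] B. Martinet, *Régularisation d'inéquations variationnelles par approximations successives*, Rev. Française Informat. Recherche Opérationnelle **4** (1970), 154–158.

[18] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[19] E. K. Ryu, *Cosmic divergence, weak cosmic convergence, and fixed points at infinity*, arXiv:1709.02838.
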